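# Two-Level Planning: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

Kornai and Lipták showed that a solvable linear program can be solved to any accuracy by fictitious play between a "centre" and a team of "sectors," provided that the game between them is regular. They also showed that, if the sectors have only one optimal strategy, their mean shadow prices converge to a common optimal price system. Their proof rests on Robinson's theorem for matrix games.

This paper proves both statements, under the same assumptions, without quoting any theorem on games. Robinson's induction over submatrices is replaced by the remark that R + 1 nested non-void subsets of an R-element set cannot all be different. The argument is finite and gives an explicit bound on the number of phases.

The first part contains the proof, followed by a variant in which the exponent of convergence depends only on the dimension of the game. The second part illustrates the results on a resource allocation problem with nonnegative data.

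## INTRODUCTION

The main result of Kornai and Lipták [13, Theorem 3] is reached in four stages. The linear program is turned into a two-level problem. This is turned into a polyhedral game, whose value exists by a theorem of Wolfe [16]. The game is reduced to a matrix game. Finally, Robinson's theorem [14] is quoted for the convergence of Brown's fictitious play [3]. The difficulty lies in the last stage, so a simpler proof has to include a simpler proof of that convergence.

Earlier work on this point has taken two directions. The first is Robinson's own, which remains the usual elementary proof. She calls a strategy *eligible* in a time interval if it is a best reply at some moment of it. If all strategies are eligible, she estimates the gap between the upper and lower values directly. If one is not, she deletes it, renormalizes the process so that it becomes a process for the smaller matrix, and applies induction on the matrix. For this purpose the theorem must be proved uniformly over a class of initial vectors. The two cases are then spliced together along the time axis. Shapiro [15] extracted a rate of convergence from this proof.

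The second direction uses limiting arguments. Danskin [4, 5] treated continuous payoffs on compact sets. In continuous time the gap decreases by a short calculation (Harris [11], Hofbauer and Sorin [12]). The return to discrete time, however, needs an approximation theory for differential inclusions, such as that of Benaïm, Hofbauer, and Sorin [2]. Harks [10] reports a recent extension of the convergence theorem, due to Hough, to monotone variational inequalities.

The proof given here looks backward from the current phase through windows of lengths $1,K,K^2,\dots$. Two consecutive windows must contain the same best replies. Every move in the longer window is then nearly a best reply at the current phase, and the moves of that window cancel when played against one another. Hence the cumulative gap has grown little during the window. No subgame, restarted process, or limiting trajectory is needed.

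Eligibility, and the estimate that a recently eligible strategy is nearly best, are Robinson's ideas. The cancellation is a discrete counterpart of the continuous-time calculation, and the pigeonhole principle on nested scales is a familiar device. The contribution is to combine them so that the induction on the game disappears. I have not met this argument elsewhere, although I know Danskin's papers and Hough's result only at second hand.

Only two outside facts are used.

* *Duality* [9]. If one of a dual pair of linear programs has an optimal solution, so has the other, and their optima are equal.
* *Decomposition* [8]. A non-void convex polyhedral set is the sum of the convex hull of a finite set and a convex cone. This serves only to define the iteration, as it does in [13].

Section 1.1 sets up the game. Section 1.2 proves the convergence estimate and the theorem of Kornai and Lipták, here also numbered 3. Section 1.3 and Part 2 are supplements.

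## 1. THE GENERAL MODEL

### 1.1. *The over-all problem and the value of its polyhedral game*

The definitions are those of [13], and a prime denotes transposition. The *over-all central information (OCI) problem* is the dual pair

$$Ax\le b,\ x\ge0,\ c'x\to\max\qquad\text{and}\qquad y'A\ge c',\ y\ge0,\ y'b\to\min .\tag{1.1}$$

It is assumed to be solvable, with optimum $\Phi$. Its feasible sets are $\mathscr X$ and $\mathscr Y$, and their elements are called OCI programs and OCI shadow price systems. A program $x\in\mathscr X$ is *$\delta$-optimal* if $c'x\ge\Phi-\delta$.

Split $A=[A_1,\dots,A_n]$ into column blocks, and split $x$ and $c$ accordingly. A *central program* is a vector $u=(u_1,\dots,u_n)$ with $u_1+\dots+u_n=b$. Under $u$, the $i$th sector has the dual pair of problems

$$A_ix_i\le u_i,\ x_i\ge0,\ c_i'x_i\to\max\qquad\text{and}\qquad y_i'A_i\ge c_i',\ y_i\ge0,\ y_i'u_i\to\min .\tag{1.2}$$

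The program $u$ is *evaluable* if all $n$ pairs are solvable. Let $\mathscr X(u)$ be the product of the primal feasible sets in (1.2). Let $\mathscr V$ be the product of the dual feasible sets, which does not depend on $u$.

Fix a non-void convex polyhedral set $\mathscr U$ of evaluable central programs that *generates* $\mathscr X$, meaning that $\mathscr X=\bigcup_{u\in\mathscr U}\mathscr X(u)$. In the derived *polyhedral game* the centre chooses $u\in\mathscr U$ to maximize $v'u$, and the sector team chooses $v=(y_1,\dots,y_n)\in\mathscr V$ to minimize it. Put

$$\varphi(u)=\min_{v\in\mathscr V}v'u,\qquad \psi(v)=\sup_{u\in\mathscr U}v'u .$$

Duality in each sector gives

$$\varphi(u)=\max_{x\in\mathscr X(u)}c'x .\tag{1.3}$$

For $y\in\mathscr Y$ write $\tilde y=(y,\dots,y)$. The strategies $\tilde y$ are exactly the elements of $\mathscr V$ with equal components.

**THEOREM 1:** *If the OCI problem is solvable, then*

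$$\varphi(u)\le\Phi\le\psi(v)\qquad(u\in\mathscr U,\ v\in\mathscr V).\tag{1.4}$$

*The left inequality is an equality for some $u$. The right one is an equality for $v=\tilde y$ if and only if $y$ is an optimal OCI shadow price system.*

PROOF: Since $\mathscr U$ generates $\mathscr X$, (1.3) shows that $\varphi$ has maximum $\Phi$, attained at some $u^*$. Then $\psi(v)\ge v'u^*\ge\Phi$ for every $v$. Finally $\tilde y'u=y'b$ for every central program $u$, so $\psi(\tilde y)=y'b$. ∎

Thus the game has value $\Phi$. Its optimal strategies are the $u$ with $\varphi(u)=\Phi$ and the $v$ with $\psi(v)=\Phi$.

### 1.2. *The iteration and its convergence*

Assume from now on that the game is *regular*, that is, the supremum $\psi(v)$ is attained for every $v\in\mathscr V$. Write $\mathscr U=U^\triangle+\text{cone}$ and $\mathscr V=V^\triangle+\text{cone}$, where $U^\triangle$ and $V^\triangle$ are the convex hulls of finite sets $\mathscr P$ and $\mathscr Q$. Any such decompositions will do, including the canonical ones used in [13]. A linear function bounded above on $\mathscr U$ is nonpositive on its cone, and so attains its maximum in $\mathscr P$. The corresponding statement holds for minima on $\mathscr V$. Hence each player always has a best reply in his polytope.

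*Regular fictitious play* starts from any $u^{(1)}\in U^\triangle$. For $N=1,2,\dots$, the sectors choose a best reply $v^{(N)}\in V^\triangle$ to the mean $u^*\langle N\rangle$. The centre then chooses a best reply $u^{(N+1)}\in U^\triangle$ to the mean $v^*\langle N\rangle$. Here

$$u^*\langle N\rangle=\frac{s_N}{N},\quad s_N=\sum_{k=1}^Nu^{(k)},\qquad\quad v^*\langle N\rangle=\frac{t_N}{N},\quad t_N=\sum_{k=1}^Nv^{(k)},$$

and $s_0=t_0=0$. Ties may be resolved in any way, and the moves need not be extreme points.

The *lower* and *upper optima* are $\varphi^*\langle N\rangle=\varphi(u^*\langle N\rangle)$ and $\Phi^*\langle N+1\rangle=\psi(v^*\langle N\rangle)$. Define the cumulative gap

$$\Gamma_N=\max_{p\in\mathscr P}t_N'p-\min_{q\in\mathscr Q}q's_N ,$$

so that

$$\Phi^*\langle N+1\rangle-\varphi^*\langle N\rangle=\Gamma_N/N\qquad(N\ge1).\tag{1.5}$$

Let $R=|\mathscr P|+|\mathscr Q|$. Let $\omega$ be the difference between the largest and the smallest payoff on $U^\triangle\times V^\triangle$.

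**THEOREM 2:** *In regular fictitious play, for all integers $K\ge1$ and $N\ge0$,*

$$\Gamma_N\le\frac{2\omega N}{K}+\omega K^R .\tag{1.6}$$

PROOF: Fix $K$ and use induction on $N$. Since $\Gamma_N$ is a sum of $N$ differences of payoffs, $\Gamma_N\le\omega N$. This settles $N\le K^R$, so let $N>K^R$.

(1) *Two windows have the same best replies.* Say that $p\in\mathscr P$ *leads* at time $k$ if it maximizes $t_k'p$, and that $q\in\mathscr Q$ leads at time $k$ if it minimizes $q's_k$. Being best replies, $u^{(k)}$ and $v^{(k)}$ are convex combinations of points that lead at times $k-1$ and $k$, respectively. (At time $0$ every point leads.)

Let $\mathscr L(H)$ be the subset of the disjoint union of $\mathscr P$ and $\mathscr Q$ consisting of the points that lead at least once during $N-H,\dots,N$. The $R+1$ non-void sets

$$\mathscr L(1)\subseteq\mathscr L(K)\subseteq\dots\subseteq\mathscr L(K^R)$$

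lie in a set of $R$ elements. Hence $\mathscr L(H)=\mathscr L(KH)$ for some $H\in\{1,K,\dots,K^{R-1}\}$. Put $M=N-KH$, and let $\bar u,\bar v$ be the means of the two players' moves in phases $M+1,\dots,N$. They are convex combinations of points of $\mathscr L(KH)$, and therefore of points of $\mathscr L(H)$.

(2) *Recent best replies are nearly best.* If $\hat p$ leads at time $N$, and $p$ leads at a time $k$ with $N-H\le k\le N$, then

$$0\le t_N'(\hat p-p)\le(t_N-t_k)'(\hat p-p)\le\omega H .\tag{1.7}$$

In the same way $0\le(q-\hat q)'s_N\le\omega H$ for the sectors. Taking convex combinations and adding gives

$$\Gamma_N-2\omega H\le t_N'\bar u-\bar v's_N .\tag{1.8}$$

(3) *The window cancels against itself.* We have $t_N=t_M+KH\bar v$ and $s_N=s_M+KH\bar u$. The two terms $KH\,\bar v'\bar u$ cancel, so

$$t_N'\bar u-\bar v's_N=t_M'\bar u-\bar v's_M\le\Gamma_M .$$

Thus $\Gamma_N\le\Gamma_M+2\omega(N-M)/K$, and (1.6) for $M$ gives (1.6) for $N$. ∎

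Now let $\delta>0$. The *$\delta$-termination* of the play takes place at the least $N=N_\delta$ for which

$$\Phi^*\langle N\rangle-\varphi^*\langle N\rangle\le\delta\qquad\text{or}\qquad\Phi^*\langle N+1\rangle-\varphi^*\langle N\rangle\le\delta ,\tag{1.9}$$

the first test being available for $N\ge2$. The sectors then solve their primal problems under $u^*\langle N_\delta\rangle$, and their solutions are assembled into a vector $x^\delta$.

Take $K=\lfloor3\omega/\delta\rfloor+1$. By (1.5) and (1.6),

$$\Phi^*\langle N+1\rangle-\varphi^*\langle N\rangle\le3\omega/K\le\delta\qquad\text{for all }N\ge K^{R+1}.\tag{1.10}$$

So $N_\delta$ exists and is at most $K^{R+1}$. By (1.4), either test in (1.9) implies $\varphi^*\langle N_\delta\rangle\ge\Phi-\delta$. By (1.3), the vector $x^\delta\in\mathscr X(u^*\langle N_\delta\rangle)\subseteq\mathscr X$ has yield $\varphi^*\langle N_\delta\rangle$. It is therefore $\delta$-optimal.

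Since $\delta$ was arbitrary, (1.4) and (1.10) also show that both optima tend to $\Phi$. The means stay in the compact sets $U^\triangle$ and $V^\triangle$. For each $u\in\mathscr U$ we have $v^*\langle N\rangle'u\le\Phi^*\langle N+1\rangle$. Hence every limit point $\hat v$ of $v^*\langle N\rangle$ satisfies $\psi(\hat v)\le\Phi$ and is optimal. Likewise $v'u^*\langle N\rangle\ge\varphi^*\langle N\rangle$ for each $v\in\mathscr V$, so every limit point of $u^*\langle N\rangle$ is optimal.

Suppose finally that the sector team has just one optimal strategy. By Theorem 1 it equals $\tilde y$ for every optimal OCI shadow price system $y$. So there is only one such system, say $y^*$. The bounded sequence $v^*\langle N\rangle$ then has the single limit point $(y^*,\dots,y^*)$, and converges to it.

This proves the following, which contains Theorem 3 of [13].

**THEOREM 3:** *Let the OCI problem be solvable and the derived polyhedral game regular. Then every regular fictitious play has these properties.*

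*(a) For each $\delta>0$, the $\delta$-termination occurs with $N_\delta\le(\lfloor3\omega/\delta\rfloor+1)^{R+1}$ and yields a feasible OCI program $x^\delta$ with $\Phi-\delta\le c'x^\delta\le\Phi$.*

*(b) The upper and lower optima converge to $\Phi$, and all limit points of the mean strategies are optimal.*

*(c) If the optimal strategy of the sector team is unique, then the optimal OCI shadow price system is unique, and every sector component of $v^*\langle N\rangle$ converges to it.*

### 1.3. *Supplementary comments*

(1) The remaining assertions of Theorems 1 and 2 of [13] were not needed above, but they follow at once and do not require regularity.

If $\varphi(u)=\Phi$, then by (1.3) optimal sector programs under $u$ form an optimal OCI program. Conversely, an optimal OCI program lies in some $\mathscr X(u)$ and maximizes $c'x$ on that product. So $\varphi(u)=\Phi$, and each component is optimal in its sector.

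Next, $\tilde y$ is a best reply to some $u$ exactly when $y'b=\varphi(u)$ for some $u$. As $\max\varphi=\Phi\le y'b$, this happens exactly when $y'b=\Phi$, that is, when $\tilde y$ is optimal.

(2) The proof of Theorem 2 uses only two things: the payoff is bilinear on a product of polytopes, and each move of phase $k$ is a best reply at time $k-1$ or $k$. It therefore applies unchanged to alternating or simultaneous fictitious play in any zero-sum matrix game, started from an empty history.

(3) Theorem 2 gives a gap of order $N^{-1/(R+1)}$, slightly weaker than Shapiro's $N^{-1/(R-2)}$ [15]. For simultaneous play, no positive exponent is valid in all games [6, 1]. Shapiro's rate has been carried over to polytopes by counting their vertices [7, Corollary 5], but the number of vertices can be exponential in the dimension. The present argument allows dimensions to be counted instead.

Let $D=\dim U^\triangle+\dim V^\triangle$. Choose $\kappa\ge1$ with the following property, for $\mathscr P$ and for $\mathscr Q$: whenever one of the points lies in the affine hull of a subset of them, it is an affine combination of that subset with coefficients of total absolute value at most $\kappa$. Such a $\kappa$ exists because there are only finitely many cases.

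**THEOREM 4:** *Under the assumptions of Theorem 3, for all $N\ge1$,*

$$\Phi^*\langle N+1\rangle-\varphi^*\langle N\rangle\le(4\kappa+1)\,\omega\,N^{-1/(D+2)} .$$

PROOF: We repeat the induction of Theorem 2 to show that

$$\Gamma_N\le2\kappa\omega N/K+\omega K^{D+1}.\tag{1.11}$$

The case $N\le K^{D+1}$ is again trivial. Otherwise consider the affine hulls of the two players' parts of $\mathscr L(H)$. Both parts are non-void, the hulls grow with $H$, and the sum of their dimensions lies between $0$ and $D$. So among the $D+2$ lengths $1,K,\dots,K^{D+1}$ there are consecutive ones, $H$ and $KH$, for which both hulls are unchanged.

Each point of $\mathscr L(KH)$ is then an affine combination of the same player's points of $\mathscr L(H)$, with coefficients of total absolute value at most $\kappa$. By (1.7) and its counterpart for the sectors, (1.8) holds with $\kappa\omega$ in place of $\omega$. Step (3) is unchanged, and (1.11) follows.

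Now take $K=\lfloor N^{1/(D+2)}\rfloor\ge\frac12N^{1/(D+2)}$ and use (1.5). ∎

## 2. A CONCRETE MODEL: THE ALLOCATION OF RESOURCES

Consider the special case discussed in [13, Section 1.3]. The OCI problem is solvable, and $A$ has $m$ rows and nonnegative entries. Assume also that $b>0$ and $n\ge2$.

Each sector's dual problem is feasible, since $\mathscr Y$ is non-void. Its primal problem is feasible exactly when $u_i\ge0$. The evaluable central programs are therefore the nonnegative partitions of $b$. Let $\mathscr U$ consist of all of them. It generates $\mathscr X$: given $x\in\mathscr X$, allot $A_ix_i$ to each sector and add the remainder $b-Ax$ to any one of them. As $\mathscr U$ is bounded, the game is regular, and Theorems 3 and 4 apply.

In each phase the centre gives every resource to the sectors that report the highest mean shadow price for it, dividing it among them in any way. The set $\mathscr U$ has $n^m$ vertices, so the exponent obtained by counting vertices is at most $1/(n^m-1)$. On the other hand $D\le(n-1)m+nm$, and Theorem 4 gives

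$$0\le\Phi-\varphi^*\langle N\rangle\le(4\kappa+1)\,\omega\,N^{-1/((2n-1)m+2)} .$$

The constants $\kappa$ and $\omega$ depend on the data of the problem and may be large.

## CONCLUSION

For a solvable program with a regular derived game, the convergence of two-level planning follows from linear programming duality and the three steps in the proof of Theorem 2. The bounds obtained are worst-case bounds and do not suggest that the procedure is fast. Two questions are not treated here: the best exponent for games of a given dimension, and whether the factor $\kappa$ can be removed from Theorem 4.
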